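# The Limits of Closed-Form Tractability for Rapidly Varying Completely Random Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The gamma, stable and generalized gamma completely random measures (CRMs) have a closed-form Lévy intensity and a closed-form Laplace exponent. Kilian, Guedj and Caron (2025) reached rapid variation, the regime of extremely sparse networks, with a CRM whose Laplace exponent is explicit but whose intensity is an integral. We prove that no construction can keep both closed forms.

We consider homogeneous CRMs with no deterministic part and a Lévy density of infinite mass. A closed form is a finite expression in arithmetic operations, exp, log and functions analytic at the limit of their arguments. This covers the Lambert W function, but does not admit oscillating functions or the logarithmic integral. We show that the intensity and the exponent both agree with closed forms to all logarithmic orders if and only if, to the same accuracy, the intensity near zero is $w^{-1-\alpha}$ times a polynomial in $\log w$, with $0\le\alpha<1$.

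Under rapid variation, every pair of closed forms therefore has a relative error exceeding some negative power of the logarithm along a sequence. The bound is sharp, because every fixed power can be attained for the model of Kilian et al. We derive consequences for series representations and for Caron–Fox graphs.

## 1 Introduction

Computation with a completely random measure rests on two functions. The Lévy intensity $\rho$ describes the atoms that are observed. The Laplace exponent
$$
\psi(t)=\int_0^\infty(1-e^{-wt})\rho(w)\,dw \tag{1}
$$
integrates out those that are not. Both are elementary for the gamma, stable and generalized gamma CRMs (Brix, 1999), which is one reason for the popularity of these priors.

The growth of $\psi$ also governs the number of clusters in a partition and the number of nodes in a Caron–Fox graph (Gnedin et al., 2007; Caron and Fox, 2017; Caron et al., 2023). Suppose that $\psi(t)\sim t^\alpha\ell(t)$ with $\ell$ slowly varying. The case $\alpha=1$ is called *rapid variation*, and it gives graphs with nearly linearly many edges. The classical priors all have $\alpha<1$.

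Kilian et al. (2025) obtained $\alpha=1$ by mixing stable intensities over their index. Their basic example is
$$
\rho(w)=\int_0^1\frac{s}{\Gamma(1-s)}w^{-1-s}\,ds,\qquad \psi(t)=\frac{t-1}{\log t}. \tag{2}
$$
They remark that this intensity has no closed form, and their posterior sampler handles the integral with one auxiliary variable per node. The natural improvement would be a rapidly varying CRM for which both functions are explicit.

In this article we show that there is no such CRM, for the class of closed forms defined in Section 2.2. More generally, two closed forms force $\psi(t)\sim Ct^\alpha\log^kt$ with $\alpha<1$ and $k$ a nonnegative integer. The conclusion persists if each formula is allowed a relative error smaller than every power of the logarithm. No mixture representation, complete monotonicity or regular variation is assumed. Table 1 shows the resulting picture.

**Table 1.** Agreement with a closed form to all logarithmic orders, by Theorem 3.1.

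| CRM | Order of $\psi(t)$ | Intensity | Exponent |
|---|---|---|---|
| Gamma, beta | $\log t$ | yes | yes |
| Stable, generalized gamma, stable beta | $t^\alpha$, $0<\alpha<1$ | yes | yes |
| Proposition 3.3(ii) | $t^\alpha\log^kt$, $\alpha<1$ | yes | yes |
| Mixed generalized gamma | $t^\alpha/\log t$, $0<\alpha\le1$ | no | yes |
| $\rho(w)=e^{-w}w^{-2}\log^{-2}(e+1/w)$ | $t/\log t$ | yes | no |

The closest earlier results that we know concern one function at a time. Van den Dries et al. (1997) used series expansions to show that particular functions, including the gamma function, lie outside our class. Flajolet and Odlyzko (1990) showed that transforming a power of the logarithm produces an expansion with coefficients built from derivatives of $1/\Gamma$, which terminates for nonnegative integer powers. Flajolet et al. (2005) used factors such as $1/\log$ to prove that a function satisfies no linear differential equation with polynomial coefficients.

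In our setting such a factor is no obstruction by itself, as the last two rows of Table 1 show. The obstruction concerns the pair $(\rho,\psi)$, and it must be established for all formulas simultaneously. Our tools include convergent transseries (van der Hoeven, 2006; Kaiser and Speissegger, 2019) and the jump of a Laplace transform across a cut, familiar from resurgence theory (Écalle, 1981).

Section 2 gives the definitions. Section 3 states the classification, the lower bound and their sharpness. Section 4 treats graphs, and Section 5 discusses the scope of the results. All proofs are in the supplementary material.

**Asymptotic notation.** We write $f\sim g$ if $f/g\to1$ and $f\prec g$ if $f/g\to0$. A function of $y$ is *flat*, written $O(y^{-\infty})$, if it is $O(y^{-N})$ as $y\to\infty$ for every $N$. The constant $C$ may change from line to line.

## 2 Completely Random Measures and Closed Forms

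### 2.1 Background on homogeneous CRMs

Our CRMs are homogeneous and have neither a deterministic part nor fixed atoms. Their weights form a Poisson process on $(0,\infty)$ with a density $\rho\ge0$ satisfying
$$
\int_0^\infty\min(1,w)\rho(w)\,dw<\infty,\qquad \int_0^\infty\rho(w)\,dw=\infty. \tag{3}
$$
The second condition says that $\psi$ is unbounded, so it is automatic under rapid variation. The tail intensity and the tilted moments are
$$
\bar\rho(x)=\int_x^\infty\rho(w)\,dw,\qquad \kappa(m,t)=\int_0^\infty w^me^{-wt}\rho(w)\,dw,\quad m=1,2,\dots
$$
The mixed generalized gamma (mGG) CRM of Kilian et al. (2025) has parameters $0\le\tau<\alpha\le1$, $\beta\ge0$ and $c,\eta>0$, and intensity
$$
\rho_{\rm mGG}(w)=\frac{\eta\,e^{-\beta w/c}}{\alpha-\tau}\int_\tau^\alpha\frac{s\,c^s}{\Gamma(1-s)}w^{-1-s}\,ds. \tag{4}
$$
Its exponent is $\eta\{\psi_0(\beta+ct)-\psi_0(\beta)\}$, where $\psi_0(t)=(t^\alpha-t^\tau)/((\alpha-\tau)\log t)$, extended by continuity.

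### 2.2 Closed forms

We only ask for formulas valid for large $t$ and small $w$. We therefore work with germs, identifying functions that agree for all large arguments.

**Definition 2.1.** The class $\mathcal H$ of *closed forms* is the smallest class of real germs at $+\infty$ that contains the constants and the identity and is stable under:

1. sums, products and reciprocals of eventually nonvanishing germs;
2. exponentials, and logarithms of eventually positive germs;
3. $(f_1,\dots,f_d)\mapsto\Phi(f_1,\dots,f_d)$, when $(f_1,\dots,f_d)$ has a finite limit at which $\Phi$ is real analytic.

A function $g$ is *nearly closed form* if $g(t)=p(t)\{1+O((\log t)^{-\infty})\}$ for some $p\in\mathcal H$. For an intensity, both terms refer to the function $t\mapsto\rho(1/t)$.

By induction on the formula, $\mathcal H$ is stable under differentiation and under substitution of a closed form tending to $+\infty$. Every closed form is eventually of constant sign, is eventually monotone, and has a limit in $[-\infty,\infty]$; see Section S3.

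The class $\mathcal H$ consists exactly of the germs definable in the structure $\mathbb R_{\rm an,exp}$ (van den Dries et al., 1994; see also Kaiser and Speissegger, 2019, Section 2). In particular, the inverse function of a closed form tending to $+\infty$ is a closed form. Thus the Lambert W function, which Kilian et al. use to invert $\psi$, is allowed.

## 3 Classification and Lower Bound

### 3.1 The CRMs with two closed forms

**Theorem 3.1 (Classification).** *Let $\rho$ satisfy (3). The following are equivalent.*

*(a) The intensity $\rho$ and at least one of $\psi,\kappa(1,\cdot),\kappa(2,\cdot),\dots$ are nearly closed form.*

*(b) There are $\alpha\in[0,1)$ and a nonzero polynomial $P$ such that, as $y=\log(1/w)\to\infty$,*
$$
\rho(w)=w^{-1-\alpha}P(y)\{1+O(y^{-\infty})\}.
$$

*(c) All of $\rho,\psi,\kappa(1,\cdot),\kappa(2,\cdot),\dots$ are nearly closed form.*

*In that case $\psi(t)\sim Ct^\alpha\log^kt$ for some $C>0$, where $k=\deg P$ if $\alpha>0$ and $k=\deg P+1$ if $\alpha=0$.*

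Two closed forms are therefore incompatible with rapid variation. At every index they are also incompatible with slowly varying factors such as $1/\log t$, $\sqrt{\log t}$ and $\log\log t$.

**Corollary 3.2 (Lower bound).** *Let $\rho$ satisfy (3) and suppose that $\psi(t)=t^{1+o(1)}$, as is the case under rapid variation. For all eventually positive $r,p\in\mathcal H$ there is $N<\infty$ such that*
$$
\limsup_{t\to\infty}\ (\log t)^N\left(\left|\frac{\rho(1/t)}{r(t)}-1\right|+\left|\frac{\psi(t)}{p(t)}-1\right|\right)=\infty.
$$

In particular, no pair of closed forms has relative error $O(t^{-\varepsilon})$, however small $\varepsilon>0$ is.

### 3.2 Sharpness

The exponent $N$ must be allowed to depend on the formulas, and every pair $(\alpha,\deg P)$ in Theorem 3.1 occurs with exact elementary expressions.

**Proposition 3.3.** *(i) For the mGG CRM with $\alpha=1$, the Laplace exponent is a closed form, and for each $N\ge1$ there is $r_N\in\mathcal H$ with*
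$$
\rho_{\rm mGG}(1/t)=r_N(t)\{1+O((\log t)^{-N})\}.
$$

*(ii) For each $\alpha\in[0,1)$ and integer $k\ge0$, the intensity*
$$
\rho(w)=w^{-1-\alpha}e^{-w}\{\log^k(1/w)+k!\,w\}
$$
*is positive and satisfies (3). Its Laplace exponent is a polynomial in $(1+t)^\alpha$, $(1+t)^{-1}$ and $\log(1+t)$.*

### 3.3 Series representations

The representation of Ferguson and Klass (1972) applies $\bar\rho^{-1}$ to the points of a Poisson process. The size-biased representation (Perman et al., 1992), used by Kilian et al., applies $\psi^{-1}$. Under rapid variation at most one of these two maps is explicit.

**Corollary 3.4.** *Let $\rho$ satisfy (3), with $\psi(t)=t^{1+o(1)}$. If one of $\rho(1/t)$, $\bar\rho(1/t)$, $\bar\rho^{-1}(t)$ is a closed form, then none of $\psi,\psi^{-1},\kappa(1,\cdot),\kappa(2,\cdot),\dots$ is.*

## 4 Sparse Network Modelling

In the Caron–Fox graph of size $t$, the weights $W_i$ form a Poisson process with intensity $t\rho$. Given the weights, distinct nodes are joined independently with probability $1-e^{-2W_iW_j}$, and loops have probability $1-e^{-W_i^2}$. Let $N_t$ count the non-isolated nodes and $N_t^{(e)}$ the edges, with the graphs nested in $t$ as usual.

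Kilian et al. obtain $N_t^{(e)}$ of order $N_t\log N_t$. Models with two closed forms and finite mean miss this order by a power of $N_t$.

**Corollary 4.1.** *Let $\rho$ satisfy (3) and $\int_0^\infty w\rho(w)\,dw<\infty$. If $\rho$ and $\psi$ are nearly closed form then, with $\alpha$ as in Theorem 3.1, almost surely*
$$
\liminf_{t\to\infty}\frac{\log N_t^{(e)}}{\log N_t}\ge\frac{2}{1+\alpha}>1.
$$

## 5 Discussion

Example (2) illustrates the mechanism. Its intensity and its exponent are both mixtures of powers, and the two mixing densities differ by the factor $\Gamma(1-s)/s$. Our proof attaches an analogue of a mixing density to each of the two closed forms, and shows that it grows at most exponentially in a sector wider than a half-plane. The factor relating the two grows faster than any exponential, so both must vanish. Only a power times a polynomial in the logarithm remains. Changing the mixing density in (2), or abandoning mixtures, therefore cannot make both functions explicit.

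The theorem concerns formulas and gives no lower bound on the cost of numerical integration or simulation. It also depends on Definition 2.1, which admits neither $\sin(\log t)$ nor special functions with divergent expansions in $1/\log t$, such as the logarithmic integral. We do not know whether a rapidly varying CRM can have an intensity and an exponent that both satisfy algebraic differential equations.

# Supplementary Material

Section S1 derives all the results from Proposition S1, a rigidity property of random shifts. Section S2 proves that proposition from a normal form for closed forms. Section S3 establishes the normal form and is independent of Sections S1 and S2.

## S1 Proofs

Let $Z$ be a real random variable such that
$$
\Lambda(u):=\mathbb E e^{-uZ}<\infty\ \text{ for all }u>-1,\qquad \mathbb P(Z\le-L)>0\ \text{ for all }L. \tag{S1}
$$
Put $M=\mathbb Ee^{|Z|/2}<\infty$. For $\phi\in\mathcal H$ with $\phi(y)=o(y)$, define for large $y$
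$$
T_\phi(y)=\mathbb E\big[e^{\phi(y+Z)-\phi(y)}\mathbf 1_{\{Z\ge-y/2\}}\big].
$$
The closed form $\phi'$ has a limit, which must be $0$. So for large $y$ the integrand is at most $e^{|Z|/4}$, and $T_\phi(y)\le M$.

**Proposition S1.** *Assume (S1), and let $\phi\in\mathcal H$ satisfy $\phi(y)=o(y)$. If $T_\phi-v$ is flat for some $v\in\mathcal H$, then $e^{\phi(y)}=P(y)\{1+O(y^{-\infty})\}$ for a polynomial $P$.*

### S1.1 Proof of Theorem 3.1

Write $y=\log t$, $g_0=\psi$, and $g_m(t)=t^m\kappa(m,t)$ for $m\ge1$. Since $x^me^{-x}\le m!\,(1-e^{-x})$ for $m\ge1$, we have $0\le g_m\le m!\,\psi$ for every $m\ge0$. By (3), any function $J$ with $0\le J(x)\le Ce^{-x/2}$ satisfies
$$
\int_{t^{-1/2}}^\infty J(wt)\rho(w)\,dw=O\big(\sqrt t\,e^{-\sqrt t/2}\big). \tag{S2}
$$

**(a) implies (b).** Let $r\in\mathcal H$ be the closed form for $\rho(1/t)$. It is eventually positive by (3). The closed form $y^{-1}\log r(e^y)$ has a limit $1+\alpha$, and the two conditions in (3) force $0\le\alpha\le1$. Hence
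$$
\rho(e^{-y})=e^{(1+\alpha)y+\phi(y)}\{1+O(y^{-\infty})\},\qquad \phi\in\mathcal H,\quad\phi(y)=o(y). \tag{S3}
$$

*A bound on $\psi$.* We claim that
$$
\psi(e^y)=O\big(y^2e^{\alpha y+\phi(y)}\big). \tag{S4}
$$
From $1-e^{-x}\le\min(1,x)$ we get, for a fixed large $y_1$,
$$
\psi(e^y)\le C\Big(1+\int_{y_1}^ye^{\alpha x+\phi(x)}dx\Big)+Ce^y\int_y^\infty e^{(\alpha-1)x+\phi(x)}dx.
$$
Since $\phi'\to0$, the first term is $O(e^{\alpha y+\phi(y)})$ when $\alpha>0$, and so is the second when $\alpha<1$. For the two remaining cases we use the eventual monotonicity of $h(y)=y^2e^{\phi(y)}$.

- If $\alpha=0$, then $\int^\infty e^\phi=\infty$ by (3). So $h$ increases to infinity, and the first term is $O(h(y))$.
- If $\alpha=1$, then $\int^\infty e^\phi<\infty$ by (3). The integral $\int_y^\infty e^\phi$ is $O(1)=O(h(y))$ if $h$ is nondecreasing, and is at most $h(y)/y$ if $h$ is nonincreasing.

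This proves (S4).

*Reduction to a random shift.* Suppose that $g_m$ is nearly closed form. Choose the corresponding row below. The combination in that row equals $\psi_J(t):=\int_0^\infty J(wt)\rho(w)\,dw$.

| $m$ | Combination | $J(x)$ |
|---|---|---|
| $0$ | $3g_0(2t)-2g_0(t)-g_0(4t)$ | $e^{-x}(1-e^{-x})^2(2+e^{-x})$ |
| $1$ | $g_1(t)-g_1(2t)/2$ | $xe^{-x}(1-e^{-x})$ |
| $\ge2$ | $g_m(t)$ | $x^me^{-x}$ |

Let $q\in\mathcal H$ be the same combination of the closed form for $g_m$. Using $g_m\le m!\,\psi$, $\psi(4t)\le4\psi(t)$ and (S4), we obtain
$$
\psi_J(e^y)=q(e^y)+e^{\alpha y+\phi(y)}O(y^{-\infty}). \tag{S5}
$$

In every row, $0<J(x)\le C\min(x^2,e^{-x/2})$. Let $X$ have density $J(x)x^{-1-\alpha}/c_J$, where $c_J$ is the normalizing constant. Then $Z=-\log X$ satisfies (S1).

Split the integral defining $\psi_J$ at $w=t^{-1/2}$. Apply (S2) to the upper part. In the lower part, apply (S3) and substitute $x=wt$. This gives
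$$
\psi_J(e^y)=c_Je^{\alpha y+\phi(y)}\{T_\phi(y)+O(y^{-\infty})\}.
$$
By (S5), $T_\phi$ differs by a flat function from the closed form $q(e^y)e^{-\alpha y-\phi(y)}/c_J$.

Proposition S1 and (S3) now give the expression in (b). A nonzero polynomial is not integrable at infinity, whereas $\alpha=1$ requires $\int^\infty e^\phi<\infty$. Hence $\alpha<1$.

**(b) implies (c).** For $m\ge1$, the same splitting gives
$$
g_m(e^y)=e^{\alpha y}\{Q_m(y)+O(y^{-\infty})\},\qquad Q_m(y)=\int_0^\infty x^{m-1-\alpha}e^{-x}P(y-\log x)\,dx.
$$
Here $Q_m$ is a polynomial of the same degree as $P$. Since $\frac{d}{dy}\psi(e^y)=g_1(e^y)$, integration gives
$$
\psi(e^y)=e^{\alpha y}\{Q(y)+O(y^{-\infty})\}
$$
for a polynomial $Q$ with $Q'+\alpha Q=Q_1$. This proves (c) and the asymptotic formula for $\psi$.

That (c) implies (a) is immediate. ∎

### S1.2 Proofs of Corollaries 3.2 and 3.4

If the limit superior in Corollary 3.2 were finite for every $N$, condition (a) would hold. Then $\psi(t)=t^{\alpha+o(1)}$ with $\alpha<1$, a contradiction.

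For Corollary 3.4, recall that $\mathcal H$ is stable under inversion and differentiation. A closed form in the first list therefore gives one for a version of the density $\rho$. A closed form for $\psi^{-1}$ gives one for $\psi$. So closed forms in both lists would again imply (a). ∎

### S1.3 Proof of Proposition 3.3

(i) The exponent is given after (4). Substituting $s=1-u$ in (4) gives
$$
\rho_{\rm mGG}(1/t)=\frac{\eta c\,t^2e^{-\beta/(ct)}}{1-\tau}\int_0^{1-\tau}\gamma(u)e^{-uy}\,du,\qquad\gamma(u)=\frac{(1-u)c^{-u}}{\Gamma(u)}.
$$
The function $\gamma$ is entire, with $\gamma(0)=0$ and $\gamma'(0)=1$. By Taylor's formula, the integral equals
$$
\sum_{j=1}^N\gamma^{(j)}(0)\,y^{-j-1}+O(y^{-N-2}).
$$
Replacing the integral by this finite sum defines $r_N$.

(ii) Positivity follows from $(\log w)^k<k!\,w$ for $w>1$, and (3) is clear. For $s<1$,
$$
\int_0^\infty(1-e^{-wt})w^{-1-s}e^{-w}\,dw=\Gamma(1-s)\frac{(1+t)^s-1}{s},
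$$
with the singularity at $s=0$ removed. Differentiating $k$ times at $s=\alpha$ gives the contribution of the term $\log^k(1/w)$. The other term contributes $k!\,\Gamma(1-\alpha)\{1-(1+t)^{\alpha-1}\}$. ∎

### S1.4 Proof of Corollary 4.1

Let $\mu=\int_0^\infty w\rho(w)\,dw$. The Mecke formula and Jensen's inequality give
$$
\mathbb EN_t\le t\int_0^\infty(1-e^{-w^2})\rho(w)\,dw+t\,\psi(2\mu t)=t^{1+\alpha+o(1)}.
$$
Fix $\varepsilon>0$. Markov's inequality at $t=2^j$, the Borel–Cantelli lemma and the monotonicity of $N_t$ show that $N_t=O(t^{1+\alpha+\varepsilon})$ almost surely. Since $0<\mu<\infty$, the number of edges is almost surely of exact order $t^2$ (Caron and Fox, 2017). Let $\varepsilon\to0$. ∎

## S2 Proof of Proposition S1

For a multi-index $a\in\mathbb N_0^d$, write $x^a=\prod_ix_i^{a_i}$. We use the maximum norm on $\mathbb C^d$. A *series* means a real power series that converges near $0$. Its *support* is the set of multi-indices with nonzero coefficient.

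**Lemma S2 (Normal form).** *Let $\phi,v\in\mathcal H$, with $\phi(y)=o(y)$ and $v$ bounded. There exist $\phi_0\in\mathcal H$, positive germs $\mathfrak m=(\mathfrak m_1,\dots,\mathfrak m_d)$ tending to $0$, vectors $\lambda\in[0,\infty)^d$ and $a_*\in\mathbb N_0^d$, and series $A,B,V_1,\dots,V_d$ such that:*

*(i) $\phi-\phi_0$ and $v-B(\mathfrak m)$ are flat, $\phi_0'=A(\mathfrak m)$, and $A(0)=0$;*

*(ii) $y\,\mathfrak m_i'=\mathfrak m_iV_i(\mathfrak m)$ for each $i$, $\mathfrak m^{a_*}=1/y$, and $\lambda\cdot a_*=1$;*

*(iii) if a series $\Psi$ satisfies $\Psi(\mathfrak m(y))=O(y^{-n})$, then $\lambda\cdot a\ge n$ for every $a$ in its support.*

The germ $v$ in Proposition S1 is bounded because $T_\phi$ is, so the lemma applies. Put $T=T_{\phi_0}$. Since $\phi-\phi_0$ is flat, so is $T_\phi-T$. Therefore
$$
T-B(\mathfrak m)\ \text{ is flat.} \tag{S6}
$$
It suffices to show that $F=e^{\phi_0}$ is a polynomial.

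### S2.1 Analytic continuation

Let $\Pi_s$ be the complex flow of the system $\dot x_i=x_iV_i(x)$, for which $0$ is a fixed point. By Gronwall's inequality, $\Pi_s(x)$ is defined and holomorphic for $|s|<7$ and $x$ near $0$, and $|\Pi_s(x)|\le C|x|$ there.

By (ii) and uniqueness of solutions,
$$
\mathfrak m(ye^s)=\Pi_s(\mathfrak m(y)) \tag{S7}
$$
for large $y$ and real $|s|<7$. Since $7>2\pi$, this identity continues $\mathfrak m$ holomorphically to a neighbourhood of the sector
$$
S=\{|y|\ge y_0,\ |\arg y|\le2\pi\}
$$
on the Riemann surface of the logarithm, for $y_0$ large. The local continuations agree by the identity theorem. Moreover $\mathfrak m(y)\to0$ uniformly as $|y|\to\infty$ in $S$.

Consequently $\phi_0'=A(\mathfrak m)$ extends to $S$ and tends to $0$ there, so $\phi_0=o(|y|)$ on $S$. We enlarge $y_0$ so that $|\phi_0'|\le1/4$ on $S$. The functions
$$
F=e^{\phi_0},\qquad U=F\,B(\mathfrak m)
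$$
are holomorphic on $S$ and are $O(e^{\varepsilon|y|})$ for every $\varepsilon>0$. The function $F$ has no zero in $S$.

### S2.2 From a flat error to an exponentially small error

We now strengthen (S6) to
$$
T(y)-B(\mathfrak m(y))=O(e^{-y/50}). \tag{S8}
$$

Define
$$
\mathcal A(x,s)=\int_0^1A\big(\Pi_{\log(1+\theta s)}(x)\big)\,d\theta.
$$
Since $A(0)=0$, there is $\delta>0$ such that $\mathcal A$ is holomorphic with $|\mathcal A|\le1/4$ for $|x|\le\delta$ and $|s|\le1/2$. We also take $\delta$ small enough that $B$ is holomorphic for $|x|\le\delta$. By (S7), for large $y$ and real $|z|\le y/2$,
$$
\phi_0(y+z)-\phi_0(y)=z\,\mathcal A(\mathfrak m(y),z/y).
$$

Expand $e^{z\mathcal A(x,s)}=\sum_{j\ge0}E_j(x,z)s^j$. Cauchy's estimate gives $|E_j(x,z)|\le2^je^{|z|/4}$. Also $\mathbb E[|Z|^je^{|Z|/4}]\le M4^jj!$, because $|Z|^j\le4^jj!\,e^{|Z|/4}$. Hence the functions $B_j(x)=\mathbb E[Z^jE_j(x,Z)]$ are holomorphic for $|x|<\delta$, with
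$$
|B_j(x)|\le M8^jj!. \tag{S9}
$$

For real $z$, put $\omega=4|z|/y$. For all large $y$ and all $n\ge1$,
$$
\Big|e^{\phi_0(y+z)-\phi_0(y)}\mathbf 1_{\{z\ge-y/2\}}-\sum_{j<n}E_j(\mathfrak m(y),z)(z/y)^j\Big|\le3\omega^ne^{|z|/4}.
$$
Indeed, the $j$th term of the expansion has modulus at most $(\omega/2)^je^{|z|/4}$. If $\omega\le1$, sum these bounds over $j\ge n$. If $\omega>1$, sum them over $j<n$ and bound the exponential by $e^{|z|/4}$.

Set
$$
\Psi_n(x)=\sum_{j<n}x^{ja_*}B_j(x)-B(x).
$$
Taking expectations and using $\mathfrak m^{a_*}=1/y$, we get
$$
\big|T(y)-B(\mathfrak m(y))-\Psi_n(\mathfrak m(y))\big|\le3M\,n!\,(16/y)^n \tag{S10}
$$
for all $y$ beyond a threshold that does not depend on $n$.

For each fixed $n$, (S6) and (S10) give $\Psi_n(\mathfrak m(y))=O(y^{-n})$. By Lemma S2(iii), every $a$ in the support of $\Psi_n$ satisfies $\lambda\cdot a\ge n$. This is a property of the coefficients of $\Psi_n$ and does not involve $y$, so we may now let $n$ depend on $y$.

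Let $x^*=(e^{\lambda_i}\mathfrak m_i(y))_{i\le d}$. Then $(x^*)^{a_*}=e/y$, and $|x^*|\le\delta/2$ for large $y$. For $\Psi=\sum_ac_ax^a$, write $\|\Psi\|=\sum_a|c_a|(x^*)^a$. Cauchy's estimate gives $\|\Psi\|\le2^d\sup_{|x|<\delta}|\Psi(x)|$. Since $\mathfrak m(y)^a=e^{-\lambda\cdot a}(x^*)^a$, the support property and (S9) yield
$$
|\Psi_n(\mathfrak m(y))|\le e^{-n}\|\Psi_n\|\le2^de^{-n}\Big(\sup_{|x|<\delta}|B(x)|+M\sum_{j<n}j!\,(8e/y)^j\Big).
$$

Take $n=\lfloor y/50\rfloor$. Then $j!\,(8e/y)^j\le2^{-j}$ for $j<n$, and $n!\,(16/y)^n\le e^{-n}$. Together with (S10), this proves (S8).

### S2.3 The Laplace transform of $F$ is single-valued

Let $F_+$ and $U_+$ equal $F$ and $U$ on $[y_0,\infty)$ and vanish on the rest of $\mathbb R$. Put
$$
D(y)=\mathbb EF_+(y+Z)-U_+(y).
$$
As $y\to+\infty$, the event $Z<-y/2$ contributes at most $MF(y)e^{-y/8}$ to the expectation. So (S8) gives $D(y)=O(e^{-y/60})$. The bound $F_+(x)\le Ce^{x/4}$ shows that $D$ is locally bounded and is $O(e^{y/4})$ as $y\to-\infty$. Therefore
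$$
\widehat D(\xi)=\int_{\mathbb R}D(y)e^{-\xi y}\,dy
$$
is holomorphic for $|\xi|<1/60$.

Let $\widehat F$ and $\widehat U$ be the Laplace transforms of $F_+$ and $U_+$, defined for $\operatorname{Re}\xi>0$. By Fubini's theorem,
$$
\Lambda(-\xi)\widehat F(\xi)-\widehat U(\xi)=\widehat D(\xi),\qquad0<\xi<1/60. \tag{S11}
$$

For $|\theta|\le2\pi$, replace the path $[y_0,\infty)$ by the arc from $y_0$ to $y_0e^{i\theta}$ followed by the ray of argument $\theta$. The resulting integrals converge for $|\arg\xi+\theta|<\pi/2$, and they agree on overlaps by Cauchy's theorem. They continue $\widehat F$ and $\widehat U$ to $|\arg\xi|<5\pi/2$. Choosing $\theta=-\arg\xi$ gives
$$
|\widehat F(\xi)|+|\widehat U(\xi)|\le Ce^{y_0|\xi|},\qquad|\xi|\ge1,\quad|\arg\xi|\le2\pi. \tag{S12}
$$

Define the jump
$$
\Delta_F(u)=\widehat F(ue^{i\pi})-\widehat F(ue^{-i\pi}),
$$
and define $\Delta_U$ in the same way. Both $\widehat D$ and $\Lambda$ are single-valued near $0$. Continuing (S11) to the arguments $\pm\pi$ and subtracting therefore gives
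$$
\Delta_U(u)=\Lambda(u)\Delta_F(u)
$$
for small $u>0$. This holds for all $u>0$, because $\Lambda$ is holomorphic on $\operatorname{Re}u>-1$.

For $u>0$ we have $\Lambda(u)\ge e^{Lu}\,\mathbb P(Z\le-L)$. By (S1) and (S12), it follows that $e^{Lu}\Delta_F(u)$ is bounded on $[1,\infty)$ for every $L$.

If $L\ge2y_0$, then (S12) shows that $e^{Lu}\Delta_F(u)$ is also bounded on the rays $\arg u=\pm3\pi/4$, $|u|\ge1$. It has exponential type in the two sectors $\{|u|\ge1,\ 0\le\pm\arg u\le3\pi/4\}$, each of opening less than $\pi$. By the Phragmén–Lindelöf principle it is bounded in both, and hence on the half-plane $\operatorname{Re}u\ge1$.

In particular, $C_0=\sup_{\operatorname{Re}u=1}|\Delta_F(u)|$ is finite. The maximum principle for bounded functions on a half-plane gives
$$
|\Delta_F(u)|\le C_0\,e^{-L(\operatorname{Re}u-1)},\qquad\operatorname{Re}u\ge1.
$$
Letting $L\to\infty$ shows that $\Delta_F=0$. Thus $\widehat F$ is a single-valued holomorphic function on $\mathbb C\setminus\{0\}$.

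### S2.4 The function $F$ is a polynomial

Write the Laurent expansion
$$
\widehat F(\xi)=\sum_{j\ge0}c_j\xi^{-j-1}+R(\xi),
$$
where $R$ is entire and $|c_j|^{1/j}\to0$. The function $F_*(y)=\sum_jc_jy^j/j!$ is entire and is $O(e^{\varepsilon|y|})$ for every $\varepsilon>0$. Its Laplace transform on $[0,\infty)$ is the sum in the last display. So $R$ is the Laplace transform of $F_+-F_*\mathbf 1_{[0,\infty)}$.

By (S12), $R$ has exponential type at most $y_0$. Apply the Paley–Wiener theorem to the square-integrable function $e^{-y}(F_+-F_*\mathbf 1_{[0,\infty)})(y)$, whose Fourier transform is $\sigma\mapsto R(1+i\sigma)$. It shows that this function vanishes almost everywhere on $(y_0,\infty)$.

Hence $F=F_*$ on $(y_0,\infty)$, and so on all of $S$. Since $F$ has no zero in $S$, the entire function $F_*$ has no zero with $|y|\ge y_0$. It therefore has finitely many zeros, and Hadamard's theorem gives $F_*(y)=P(y)e^{by}$ with $P$ a polynomial. The growth bound on $F_*$ forces $b=0$. ∎

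## S3 Background Material on Closed Forms

Lemmas S3 and S4 are versions of known structure results: see Kaiser and Speissegger (2019, Section 2) for convergent expansions, and van der Hoeven (2006) for the construction of transbases. We prove them in the form needed here.

### S3.1 Definitions

A *scale* is a tuple $\mathbf b=(b_1,\dots,b_l)$ of closed forms tending to $+\infty$ with $\log b_1\prec\dots\prec\log b_l$. A *monomial* is a product of real powers of the $b_i$. A monomial other than $1$ tends to $0$ or to $\infty$, according to the sign of its last nonzero exponent. In the first case we call it *small*.

Monomials $\mathfrak m_1,\dots,\mathfrak m_d$ are *independent* if $\mathfrak m^a\ne1$ for every nonzero $a\in\mathbb Z^d$.

Let $\mathbb R\{\mathbf b\}$ be the set of germs $\mathfrak p\,\Phi(\mathfrak m)$, where $\mathfrak p$ is a monomial, $\mathfrak m$ is a finite tuple of small monomials, and $\Phi$ is a series. It is a ring, because one of the two ratios of any two distinct monomials is small.

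### S3.2 Secondary lemmas

**Lemma S3.** *(i) Any finite family of small monomials consists of products of nonnegative integer powers of a single independent tuple of small monomials.*

*(ii) Let $\mathfrak m$ be an independent tuple of small monomials and $\Phi$ a nonzero series. Among the $\mathfrak m^a$ with $a$ in the support of $\Phi$ there is a largest, $\mathfrak m^{a_0}$. Moreover $\Phi(\mathfrak m)=c\,\mathfrak m^{a_0}(1+\epsilon)$, where $c\neq0$ and $\epsilon$ is a series in small monomials without constant term.*

*(iii) $\mathbb R\{\mathbf b\}$ is a field. Its elements have eventually constant sign and have limits in $[-\infty,\infty]$. Its bounded elements are series in small monomials, and it is stable under operation 3 of Definition 2.1.*

*(iv) Let $1\le i<l$, and let $f\in\mathbb R\{\mathbf b\}$ be $O(b_{i+1}^{\varepsilon})$ for every $\varepsilon>0$. Then $f=f_0+O(b_{i+1}^{-\varepsilon})$ for some $f_0\in\mathbb R\{b_1,\dots,b_i\}$ and some $\varepsilon>0$.*

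**Proof.** (i) Let $e_i=-\log\mathfrak m_i$, so that $e_i\to+\infty$, and consider the cone of nonnegative rational combinations of the $e_i$. Suppose that the $e_i$ are linearly dependent over $\mathbb Q$. After rescaling them by positive rationals, some relation reads $\sum_{i\in I}e_i=\sum_{j\in I'}e_j$, with $I$ and $I'$ disjoint and nonempty.

Pick $i\in I$ and $j\in I'$. If $e_i=e_j$, discard one of them. Otherwise we may suppose that $e_i-e_j\to+\infty$, and we replace $e_i$ by $e_i-e_j$. The new cone contains the old one, and the relation has one term fewer. Neither side of the relation can become empty, so after finitely many steps a generator is discarded.

Repeat until the generators are independent over $\mathbb Q$, and then divide them by a common denominator.

(ii) By Dickson's lemma, the support has a finite set $\mathcal M$ of minimal elements for the coordinatewise order. Assigning each term of $\Phi$ to one minimal element below it gives $\Phi(x)=\sum_{a\in\mathcal M}x^a\Phi_a(x)$, with series $\Phi_a$ satisfying $\Phi_a(0)\ne0$. By independence, the monomials $\mathfrak m^a$ with $a\in\mathcal M$ are distinct. Factor out the largest.

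(iii) By (i) and (ii), every nonzero element has the form $c\,\mathfrak p(1+\epsilon)$. The assertions follow, since a composition of convergent series is convergent.

(iv) Assume $f\ne0$, and write $f=\mathfrak p\,\Phi(\mathfrak m)$ with $\Phi(0)\ne0$. A small monomial that involves one of $b_{i+1},\dots,b_l$ is $O(b_{i+1}^{-\varepsilon})$ for some $\varepsilon>0$. If $\mathfrak p$ involves one of these elements, the hypothesis forces $\mathfrak p$ to be small, and we take $f_0=0$. Otherwise we obtain $f_0$ by setting to zero the arguments of $\Phi$ that involve them. ∎

Call a scale *adapted* if it has two properties:

- It contains $y$ and its successive iterated logarithms up to some order (possibly zero), the last of which is $b_1$.
- For every $i\ge2$, we have $\log b_i\in\mathbb R\{b_1,\dots,b_{i-1}\}$.

**Lemma S4.** *Every finite subset of $\mathcal H$ lies in $\mathbb R\{\mathbf b\}$ for some adapted scale $\mathbf b$.*

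**Proof.** Start from the adapted scale $(y)$ and follow the operations that build the given germs. By Lemma S3(iii), only logarithms and exponentials can require a larger scale.

Let $f=c\,\mathfrak p(1+\epsilon)$ be positive. Prepending $\log b_1$ gives an adapted scale whose field contains $\log f=\log c+\log\mathfrak p+\log(1+\epsilon)$.

Now consider $e^f$. If $f/\log b_i$ has a finite nonzero limit $c$ for some $i\ge2$, replace $f$ by $f-c\log b_i$. This multiplies $e^f$ by a monomial. Any further such index is smaller than $i$, so the procedure stops. If the resulting $f$ is bounded, Lemma S3(iii) applies.

Otherwise $|f|$ exceeds a positive power of $b_1$, so $\log b_1\prec f$. Let $i$ be the largest index with $\log b_i\prec f$. If $i<l$, then $f\prec\log b_{i+1}$, and Lemma S3(iv) gives $f_0\in\mathbb R\{b_1,\dots,b_i\}$ with $f-f_0\to0$. If $i=l$, put $f_0=f$.

Insert $b=e^{|f_0|}$ immediately after $b_i$. The new scale is adapted, and its field contains $e^f=b^{\pm1}e^{f-f_0}$. ∎

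Applied to a closed form and its derivative, Lemmas S3(iii) and S4 give the sign, monotonicity and limit properties stated in Section 2.2.

### S3.3 Proof of Lemma S2

Choose an adapted scale whose field contains $\phi$ and $v$. Let $j$ be the index with $b_j=y$, and put $K=\mathbb R\{b_1,\dots,b_j\}$. There are $\phi_0,v_0\in K$ such that $\phi-\phi_0$ and $v-v_0$ are flat. This is trivial if $j=l$. Otherwise it follows from Lemma S3(iv), because every negative power of $b_{j+1}$ is flat.

The germ $b_1'/b_1$ is the reciprocal of a product of $y$ and iterated logarithms in the scale, so it lies in $K$. By induction and the chain rule, $b_i'/b_i=(\log b_i)'\in K$ for every $i\le j$. Hence $K$ is stable under differentiation.

For $i\le j$, the germ $yb_i'/b_i$ has a limit. By l'Hôpital's rule, this limit equals $\lim\log b_i/\log y\in\{0,1\}$. Similarly, $\phi_0'\to0$.

Thus $1/y$ is a small monomial, and $\phi_0'$, $v_0$ and the germs $yb_i'/b_i$ for $i\le j$ are bounded elements of $K$. By Lemma S3(i) and (iii), there is one independent tuple $\mathfrak m$ of small monomials in $b_1,\dots,b_j$ such that $1/y=\mathfrak m^{a_*}$ and all these bounded elements are series in $\mathfrak m$. This defines $A$ and $B$, with $A(0)=0$. It also defines the $V_i$, because each $y\mathfrak m_i'/\mathfrak m_i$ is a real linear combination of $yb_1'/b_1,\dots,yb_j'/b_j$.

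Finally, $\mathfrak m_i=y^{-\lambda_i+o(1)}$ for some $\lambda_i\ge0$, which gives $\lambda\cdot a_*=1$. If $\Psi(\mathfrak m)=O(y^{-n})$, then Lemma S3(ii) gives $\mathfrak m^a=O(y^{-n})$ for every $a$ in the support of $\Psi$. Hence $\lambda\cdot a\ge n$. ∎

## References

Brix, A. (1999). Generalized gamma measures and shot-noise Cox processes. *Advances in Applied Probability*, 31:929–953.

Caron, F. and Fox, E. (2017). Sparse graphs using exchangeable random measures. *Journal of the Royal Statistical Society, Series B*, 79:1295–1366.

Caron, F., Panero, F., and Rousseau, J. (2023). On sparsity, power-law, and clustering properties of graphex processes. *Advances in Applied Probability*, 55:1211–1253.

van den Dries, L., Macintyre, A., and Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. *Annals of Mathematics*, 140:183–205.

van den Dries, L., Macintyre, A., and Marker, D. (1997). Logarithmic-exponential power series. *Journal of the London Mathematical Society*, 56:417–434.

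Écalle, J. (1981). *Les fonctions résurgentes*, volume I. Publications Mathématiques d'Orsay.

Ferguson, T. S. and Klass, M. J. (1972). A representation of independent increment processes without Gaussian components. *Annals of Mathematical Statistics*, 43:1634–1643.

Flajolet, P., Gerhold, S., and Salvy, B. (2005). On the non-holonomic character of logarithms, powers, and the $n$th prime function. arXiv:math/0501379.

Flajolet, P. and Odlyzko, A. M. (1990). Singularity analysis of generating functions. *SIAM Journal on Discrete Mathematics*, 3:216–240.

Gnedin, A., Hansen, B., and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probability Surveys*, 4:146–171.

van der Hoeven, J. (2006). *Transseries and Real Differential Algebra*. Lecture Notes in Mathematics 1888. Springer.

Kaiser, T. and Speissegger, P. (2019). Analytic continuations of log-exp-analytic germs. *Transactions of the American Mathematical Society*, 371. arXiv:1708.04496.

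Kilian, V., Guedj, B., and Caron, F. (2025). Rapidly varying completely random measures for modeling extremely sparse networks. arXiv:2505.13206.

Perman, M., Pitman, J., and Yor, M. (1992). Size-biased sampling of Poisson point processes and excursions. *Probability Theory and Related Fields*, 92:21–39.
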